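# A Short Proof of the BlockBoost Margin Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

BlockBoost learns hash codes for entity matching by boosting. Its main guarantee is a margin bound in terms of empirical Rademacher complexities. We give a new proof of this bound with its stated constants. The usual route passes through the expected complexity and applies McDiarmid's inequality twice. We differentiate a single expectation instead. For sample size $n$ and failure probability $\delta\ge e^{-0.12n}$, the proof uses no outside result beyond the inequalities of Jensen and Markov. A separate argument covers all smaller $\delta$. We also correct the condition under which the training term decays.

## 1 INTRODUCTION

Blocking avoids comparing all pairs of records in two databases by grouping records that look alike. BlockBoost [Ramos et al., 2024] learns the required similarity function by boosting. The main theorem of that paper, its Theorem 4.2, says that this function separates matches from non-matches with a margin, outside a set of small probability. The paper's hashing results take this conclusion as their hypothesis.

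The simplest proof we know of a bound of this kind is the textbook one, which Ramos et al. follow. Its work is done inside two quoted results, the Rademacher generalization inequality and the contraction lemma. For a complexity computed on the observed sample, the first of these needs symmetrization, two applications of McDiarmid's inequality and a union bound. The resulting confidence term is $3\sqrt{\log(2/\delta)/(2n)}$ [Mohri et al., 2012, Theorem 3.1]. Ramos et al. state the smaller term $\sqrt{\log(1/\delta)/(2n)}$, which the textbook inequality provides only for the *expected* complexity.

Our starting point is that symmetrization works under any law of the sample, up to a total variation error. Applying it under an exponentially tilted law compares the generalization gap directly with the empirical complexity. Neither quantity has to be shown to concentrate.

**Main Contributions.**

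- **A direct proof.** For $\delta\ge e^{-0.12n}$, Section A proves the margin bound from first principles. It needs no martingale, union bound or expected complexity.
- **The stated constants, for every $\delta$.** Section B treats the remaining, exponentially small values of $\delta$. It uses a refinement of Pinsker's inequality and two numerical checks. We claim completeness, but not simplicity, for this part.
- **A shorter alternative.** Section C replaces the Rademacher inequality by a brief hold-out argument, valid for every $\delta$. Its confidence term is larger than the stated one by a factor of about $\sqrt{4/3}$, and is still smaller than the textbook term.
- **A correction.** The published theorem adds that its training term decays exponentially when $\theta\le2\gamma$. We give a counterexample and prove decay for $\theta\le\gamma/2$.

## 2 RELATED WORK

Margin bounds for boosting begin with [Schapire et al., 1998], whose estimate of the training margins we reproduce. The Rademacher approach is due to [Koltchinskii and Panchenko, 2002] and [Bartlett and Mendelson, 2002], and it is the closest earlier proof. We keep its ramp loss and the contraction principle [Ledoux and Talagrand, 1991], proved as in [Meir and Zhang, 2003]. Products of classifiers are treated by contraction in [DeSalvo et al., 2015]. None of these steps is new. Recently, [Høgsgaard, 2026] obtained sharp rates for AdaBoost in terms of the VC dimension. That bound assumes zero training margin loss and does not imply the one studied here.

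Empirical Rademacher averages are self-bounding [Boucheron et al., 2003], which is property (7) below. This has been used to sharpen the passage from expected to empirical complexities [Bartlett et al., 2005, Oneto et al., 2013]. We use it to avoid that passage. We have not seen inequality (4), or its consequence (5), in the literature.

Several other ideas are borrowed. Resampling one coordinate to bound the derivative of a moment generating function is in the spirit of [Chatterjee, 2007]. Symmetrizing one coordinate at a time is familiar from online learning [Rakhlin et al., 2012]. Section B follows the conditioning method of [Marton, 1986]. Section C combines the averaging of hold-out estimates [Hoeffding, 1963, Blum et al., 1999] with the discrepancy between two subsamples [Bartlett et al., 2002].

## 3 BLOCKBOOST

Let $\mathcal A$ and $\mathcal B$ be finite sets of records, and let $P$ be a distribution on $\Omega=\mathcal A\times\mathcal B\times\{-1,1\}$, where the label $1$ marks a match. The training examples $X_i=(A_i,B_i,y_i)$, $i\in[n]$, are independent with law $P$. In Sections A and B, finiteness serves only to avoid questions of measurability.

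Fix a nonempty family $\mathcal K$ of $\{-1,1\}$-valued functions on records. Let $\mathcal F$ be the convex hull of the functions $(A,B)\mapsto k(A)k(B)$, $k\in\mathcal K$.

The boosting step starts from the weights $D_1(i)=1/n$. Round $t$ selects a classifier $k_t\in\mathcal K$ of least weighted error
$$\varepsilon_t=\sum_{i=1}^nD_t(i)\,\mathbf 1_{[y_ik_t(A_i)k_t(B_i)<0]}.$$
The procedure stops if $\varepsilon_t\ge1/2$. Otherwise it sets
$$\alpha_t=\frac12\log\frac{1-\varepsilon_t}{\varepsilon_t},\qquad Z_t=2\sqrt{\varepsilon_t(1-\varepsilon_t)},\qquad D_{t+1}(i)=\frac{D_t(i)\,e^{-\alpha_ty_ik_t(A_i)k_t(B_i)}}{Z_t}.$$
The new weights sum to one, because $Z_t=(1-\varepsilon_t)e^{-\alpha_t}+\varepsilon_te^{\alpha_t}$. As in the published theorem, we assume $\varepsilon_t>0$. After $T\ge1$ completed rounds the output is
$$f^*(A,B)=\frac1\Lambda\sum_{t=1}^T\alpha_tk_t(A)k_t(B),\qquad\Lambda=\sum_{t=1}^T\alpha_t,$$
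which belongs to $\mathcal F$.

## 4 THEORETICAL GUARANTEES

This section states the results. Their proofs are in the Supplementary Material.

### 4.1 The Margin Bound

**Definition 4.1** ($\theta$-margin condition)**.** A function $f$ satisfies the $\theta$-margin condition with value $\eta$ if $P[yf(A,B)\le\theta]\le\eta$.

With $\sigma_1,\dots,\sigma_n$ independent uniform signs, the empirical complexities are
$$\mathfrak R_{\mathcal A}=\frac1n\mathbb E_\sigma\sup_{k\in\mathcal K}\sum_{i=1}^n\sigma_iy_ik(A_i),\qquad\mathfrak R_{\mathcal B}=\frac1n\mathbb E_\sigma\sup_{k\in\mathcal K}\sum_{i=1}^n\sigma_iy_ik(B_i).$$

**Theorem 4.2** (Margin bound)**.** *Let $\theta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$P[yf(A,B)\le\theta]\le\frac1n\sum_{i=1}^n\mathbf 1_{[y_if(A_i,B_i)\le2\theta]}+\frac8\theta(\mathfrak R_{\mathcal A}+\mathfrak R_{\mathcal B})+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{1}$$
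*On every sample, the output of the boosting step satisfies*
$$\frac1n\sum_{i=1}^n\mathbf 1_{[y_if^*(A_i,B_i)\le2\theta]}\le\Pi_T:=2^T\prod_{t=1}^T\varepsilon_t^{1/2-\theta}(1-\varepsilon_t)^{1/2+\theta}.\tag{2}$$
*Hence, with probability at least $1-\delta$, the function $f^*$ satisfies the $\theta$-margin condition with*
$$\eta=\Pi_T+\frac8\theta(\mathfrak R_{\mathcal A}+\mathfrak R_{\mathcal B})+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{3}$$
*If $\varepsilon_t\le1/2-\gamma$ for all $t$ and $\theta\le\gamma/2$, then $\Pi_T\le e^{-4\gamma^4T/3}$.*

### 4.2 Relation to the Published Statement

Inequality (1) is the uniform bound with which the proof of Theorem A.1 in [Ramos et al., 2024] ends. Their value of $\eta$ is (3) with $(1-\varepsilon_t)^{\theta-1/2}$ in place of $(1-\varepsilon_t)^{1/2+\theta}$. That factor is larger, so (3) implies their bound.

Their claim of decay for all $\theta\le2\gamma$ is false with either exponent. Take three matching training pairs made of six distinct records. Let $\mathcal K$ consist of three classifiers, the $i$-th equal to $-1$ at $A_i$ and to $1$ elsewhere. Each classifier errs on exactly one pair, so $\varepsilon_t=\min_iD_t(i)\in(0,1/3]$. We may therefore take $\gamma=1/6$ and $\theta=1/3$. The three margins of any $f\in\mathcal F$ average to $1/3$, so one of them is at most $2\theta$. By (2), $\Pi_T\ge1/3$ for every $T$.

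### 4.3 The Deviation Inequality

Let $\mathcal G$ be a nonempty class of functions $g:\Omega\to[0,1]$, and write $qg$ for the mean of $g$ under a distribution $q$. Define
$$U=\sup_{g\in\mathcal G}\sum_{i=1}^n\big(Pg-g(X_i)\big),\qquad V=\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_{i=1}^n2\sigma_ig(X_i).$$
Both are functions of the sample. The next result compares them directly.

**Proposition 4.3.** *For $0\le\lambda<1$,*
$$\mathbb E\big[e^{\lambda U}(1-\lambda)^V\big]\le\cosh^{4n}(\lambda/4)\le e^{n\lambda^2/8}.\tag{4}$$
*Moreover, for every $s>0$,*
$$\mathbb P[U>4V+ns]\le e^{-2ns^2}.\tag{5}$$

## 5 CONCLUSION

The BlockBoost margin bound holds with empirical complexities and with its stated constants. Unless $\delta$ is exponentially small in $n$, its probabilistic content is the single inequality (4). That inequality holds for any class of $[0,1]$-valued losses, so it applies equally to other Rademacher bounds. We leave open whether one short argument gives (5) for all $s$ at once.

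## References

[Bartlett et al., 2002] Bartlett, P. L., Boucheron, S., and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48:85–113.

[Bartlett et al., 2005] Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537.

[Bartlett and Mendelson, 2002] Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482.

[Blum et al., 1999] Blum, A., Kalai, A., and Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*.

[Boucheron et al., 2003] Boucheron, S., Lugosi, G., and Massart, P. (2003). Concentration inequalities using the entropy method. *Annals of Probability*, 31(3):1583–1614.

[Chatterjee, 2007] Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321.

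[DeSalvo et al., 2015] DeSalvo, G., Mohri, M., and Syed, U. (2015). Learning with deep cascades. In *ALT*.

[Hoeffding, 1963] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30.

[Høgsgaard, 2026] Høgsgaard, M. M. (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.

[Koltchinskii and Panchenko, 2002] Koltchinskii, V. and Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30(1):1–50.

[Kullback, 1967] Kullback, S. (1967). A lower bound for discrimination information in terms of variation. *IEEE Trans. Inf. Theory*, 13:126–127. Correction, 16:652, 1970.

[Ledoux and Talagrand, 1991] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[Marton, 1986] Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 32(3):445–446.

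[Meir and Zhang, 2003] Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860.

[Mohri et al., 2012] Mohri, M., Rostamizadeh, A., and Talwalkar, A. (2012). *Foundations of Machine Learning*. MIT Press.

[Oneto et al., 2013] Oneto, L., Ghio, A., Anguita, D., and Ridella, S. (2013). An improved analysis of the Rademacher data-dependent bound using its self bounding property. *Neural Networks*, 44:107–111.

[Rakhlin et al., 2012] Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and randomize: From value to algorithms. In *NeurIPS*.

[Ramos et al., 2024] Ramos, T. R., Schuller, R., Okuno, A. A., Nissenbaum, L., Oliveira, R. I., and Orenstein, P. (2024). BlockBoost: Scalable and efficient blocking through boosting. In *AISTATS*, PMLR 238.

[Reid and Williamson, 2009] Reid, M. D. and Williamson, R. C. (2009). Generalised Pinsker inequalities. arXiv:0906.1244.

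# Supplementary Material

## A PROOFS FOR SECTION 4

Write $\|q-P\|=\sup_C\,(q(C)-P(C))$ for the total variation distance. Then $Pg\le qg+\|q-P\|$ for all $g\in\mathcal G$.

**Lemma A.1** (Symmetrization under any law)**.** *Let $Q$ be a distribution on $\Omega^n$, and let $Q_j$ be the conditional law of $X_j$ given the other coordinates. Then*
$$\mathbb E_QU\le\mathbb E_QV+\sum_{j=1}^n\mathbb E_Q\|Q_j-P\|.\tag{6}$$

*Proof.* Inside the supremum defining $U$, we replace $Pg-g(X_j)$ by $2\sigma_jg(X_j)$ for one $j$ at a time. At step $j$, condition on $(X_i,\sigma_i)_{i\ne j}$. The other summands then form a fixed function $a(g)$, and $X_j$ has law $Q_j$. Replacing $Pg$ by $Q_jg$ in the $j$-th summand costs at most $\|Q_j-P\|$. With $X'$ an independent draw from $Q_j$,
$$\begin{aligned}\mathbb E\sup_g\,[a(g)+Q_jg-g(X_j)]&\le\mathbb E\sup_g\,[a(g)+g(X')-g(X_j)]\\&=\mathbb E\sup_g\,[a(g)+\sigma_j(g(X')-g(X_j))]\\&\le\mathbb E\sup_g\,[a(g)+2\sigma_jg(X_j)].\end{aligned}$$
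For the last step, the bracket in the second line is the average of $a(g)+2\sigma_jg(X')$ and $a(g)-2\sigma_jg(X_j)$. Each of these has the law of the final bracket. Averaging over the conditioning and summing the costs gives (6). □

*Proof of Proposition 4.3.* Let $V_{-j}$ be $V$ with the $j$-th summand deleted, and put $\Delta_j=V-V_{-j}$. Then
$$0\le\Delta_j\le1,\qquad\sum_{j=1}^n\Delta_j\le V.\tag{7}$$
The lower bound is Jensen's inequality in $\sigma_j$. For the upper bound, use $2\sigma_jg(X_j)\le1+\sigma_j$. For the last bound, a sum of suprema is at least the supremum of the sum, so $\sum_jV_{-j}\ge(n-1)V$.

Let $M(\lambda)=\mathbb E[e^{\lambda U}(1-\lambda)^V]$, and let $Q$ have density $e^{\lambda U}(1-\lambda)^V/M(\lambda)$ with respect to $P^n$. Fix every coordinate except the $j$-th. We compare $Q_j$ with $P$ through an intermediate law $R$:
$$Q_j\propto e^{\lambda U}(1-\lambda)^{\Delta_j}P,\qquad R\propto e^{\lambda U}P.$$

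- **From $P$ to $R$.** As $X_j$ varies, $U$ changes by at most $1$. So the odds of an event under $R$ are at most $e^\lambda$ times its odds under $P$. The function $\ell(x)=1/(1+e^{-x})$ has an even derivative that decreases on $[0,\infty)$. Hence
$$\|R-P\|\le\sup_x\,[\ell(x+\lambda)-\ell(x)]=\ell(\lambda/2)-\ell(-\lambda/2)=\tanh(\lambda/4).$$

- **From $R$ to $Q_j$.** With $c=Q_j[(1-\lambda)^{-\Delta_j}]\ge1$, we have $R=(1-\lambda)^{-\Delta_j}Q_j/c\ge Q_j/c$. By convexity of $x\mapsto(1-\lambda)^{-x}$ on $[0,1]$,
$$\|Q_j-R\|\le1-\frac1c\le c-1\le\frac\lambda{1-\lambda}\,Q_j\Delta_j.$$

Inserting these bounds in (6) and using (7) gives
$$\mathbb E_QU\le\mathbb E_QV+n\tanh(\lambda/4)+\frac\lambda{1-\lambda}\mathbb E_QV.$$
This says exactly that
$$(\log M)'(\lambda)=\mathbb E_QU-\frac{\mathbb E_QV}{1-\lambda}\le n\tanh(\lambda/4)\le\frac{n\lambda}4.$$
Integrating from $M(0)=1$ proves (4).

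For $0\le\lambda\le0.98$ we have $e^{-4\lambda}\le1-\lambda$, by convexity and $e^{-3.92}<0.02$. Since $V\ge0$, Markov's inequality gives
$$\mathbb P[U>4V+ns]\le e^{-n\lambda s}\cosh^{4n}(\lambda/4)\le e^{-n\lambda s+n\lambda^2/8}.\tag{8}$$
The choice $\lambda=4s$ proves (5) for $s\le0.245$. Larger $s$ are treated in Section B. □

*Proof of Theorem 4.2.* Let $\varphi(x)=\min\{1,\max\{0,2-x/\theta\}\}$. This function is $1/\theta$-Lipschitz, and $\mathbf 1_{[x\le\theta]}\le\varphi(x)\le\mathbf 1_{[x\le2\theta]}$. Apply (5) with
$$\mathcal G=\{(A,B,y)\mapsto\varphi(yf(A,B)):f\in\mathcal F\},\qquad s=\sqrt{\frac{\log(1/\delta)}{2n}}.$$
Note that $s\le0.245$ whenever $\delta\ge e^{-0.12n}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$P[yf(A,B)\le\theta]\le\frac1n\sum_{i=1}^n\mathbf 1_{[y_if(A_i,B_i)\le2\theta]}+\frac{4V}n+s.\tag{9}$$
The remaining steps hold for each fixed sample.

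- **Complexity term.** For bounded functions $a,b$ on any set and a uniform sign $\sigma$,
$$\mathbb E_\sigma\sup_h\,[a(h)+\sigma b(h)]=\frac12\sup_{h,h'}\,\big[a(h)+a(h')+|b(h)-b(h')|\big].$$
The right side cannot decrease if $b$ is replaced by a function whose increments are at least as large in absolute value. We may therefore make such a replacement in each term of a Rademacher sum in turn. This is the contraction principle. We apply it to $\varphi$, and then to $k(A)k(B)=|k(A)+k(B)|-1$:
$$\begin{aligned}\frac{\theta V}2&\le\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_i\sigma_iy_if(A_i,B_i)=\mathbb E_\sigma\sup_{k\in\mathcal K}\sum_i\sigma_iy_ik(A_i)k(B_i)\\&\le\mathbb E_\sigma\sup_{k\in\mathcal K}\sum_i\sigma_iy_i\big(k(A_i)+k(B_i)\big)\le n(\mathfrak R_{\mathcal A}+\mathfrak R_{\mathcal B}).\end{aligned}$$
The equality holds because a linear functional has the same supremum on a set and on its convex hull. Together with (9), this proves (1).

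- **Training term.** Unrolling the weight update gives $e^{-\Lambda y_if^*(A_i,B_i)}=nD_{T+1}(i)\prod_tZ_t$. Since $\mathbf 1_{[x\le2\theta]}\le e^{\Lambda(2\theta-x)}$ and the weights sum to one, the left side of (2) is at most $\prod_te^{2\theta\alpha_t}Z_t=\Pi_T$. This proves (2), and hence (3).

- **Decay.** Put $x=1-2\varepsilon_t\in[2\gamma,1)$, so that $2\theta\le x/2$. The $t$-th factor of $\Pi_T$ is $(1-x)^{1/2-\theta}(1+x)^{1/2+\theta}$. Its logarithm is
$$\sum_{r\ge1}\left(\frac{2\theta x^{2r-1}}{2r-1}-\frac{x^{2r}}{2r}\right)\le\sum_{r\ge1}x^{2r}\left(\frac1{4r-2}-\frac1{2r}\right)\le-\frac{x^4}{12}\le-\frac{4\gamma^4}3.\qquad\square$$

## B EXPONENTIALLY SMALL FAILURE PROBABILITIES

This section proves (5) for $s>0.245$.

**The range $0.245<s\le0.269$.** Put $x=0.245$ and take $\lambda=4x$ in the first inequality of (8). Since $\log\cosh x\le x^2/2-x^4/12+x^6/45$,
$$4xs-4\log\cosh x\ge2s^2-2(s-x)^2+\frac{x^4}3-\frac{4x^6}{45}\ge2s^2.$$
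The last step uses $2(s-x)^2\le0.001152$ and $x^4/3-4x^6/45>0.00118$.

**The range $s>0.269$.** We use the following inequality of [Kullback, 1967]; see also [Reid and Williamson, 2009, Appendix A]. For any distributions $q$ and $P$,
$$\mathrm{KL}(q\,\|\,P)\ge2\|q-P\|^2+\tfrac49\|q-P\|^4.\tag{10}$$

Suppose the event $\{U>4V+ns\}$ has probability $p>0$, and let $Q$ be $P^n$ conditioned on it. The law $Q$ is exchangeable. Put $v=\mathbb E_QV/n\ge0$, so that $\mathbb E_QU/n\ge s+4v$. Let $q_m$ be the law of $X_m$ given $X_1,\dots,X_{m-1}$ under $Q$, and put $d_m=\mathbb E_Q\|q_m-P\|$.

Let $U_m$ and $V_m$ be $U$ and $V$ computed from the first $m$ examples. Averaging over all subsets of size $m$ gives $\mathbb E_QU_m/m\ge\mathbb E_QU/n$. Repeated use of (7) gives $V_m\le V$. Now apply Lemma A.1 to the first $m$ coordinates. By exchangeability, each of its $m$ error terms equals $d_m$, so
$$m(s+4v)\le nv+md_m.$$
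Thus the step function $d(t)=d_{\lceil nt\rceil}$ satisfies
$$d(t)\ge s+v(4-1/t),\qquad0<t\le1.\tag{11}$$

To eliminate $v$, use the weight $w(t)=\max\{0,1-\tau/t\}$ with $\tau=1/121$. Writing $L=\log121$ and integrating over $(0,1]$,
$$\int w=1-\tau-\tau L>0.9521,\qquad\int\frac wt=L-1+\tau<3.805,\qquad\int w^2=1-\tau^2-2\tau L<0.92067.$$
In particular $\int w/t\le4\int w$, so (11) gives $\int wd\ge s\int w$. By the Cauchy–Schwarz inequality,
$$\int d^2\ge s^2\,\frac{(\int w)^2}{\int w^2}\ge\rho s^2,\qquad\rho=0.9846.$$
The chain rule for relative entropy, (10) and Jensen's inequality now yield
$$\begin{aligned}\log\frac1p=\mathrm{KL}(Q\,\|\,P^n)&=\sum_{m=1}^n\mathbb E_Q\,\mathrm{KL}(q_m\,\|\,P)\\&\ge n\int\Big(2d^2+\frac49d^4\Big)\ge2ns^2\Big(\rho+\frac29\rho^2s^2\Big).\end{aligned}$$
For $s\ge0.269$ the last bracket exceeds $0.9846+0.0155>1$. This completes the proof of (5), and of Theorem 4.2 for every $\delta\in(0,1)$. □

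## C A HOLD-OUT ALTERNATIVE

If a slightly larger confidence term is acceptable, the next result replaces Lemma A.1, Proposition 4.3 and Section B. It uses Hoeffding's lemma [Hoeffding, 1963]: a random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{t(\mathbb E\xi-\xi)}\le e^{t^2/8}$ for all real $t$.

**Proposition C.1.** *For $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac Un\le\frac{4V}n+\sqrt{\frac{\log(1/\delta)}{2\lfloor3n/4\rfloor}}.$$

*Proof.* Passing to its closure, we may assume that $\mathcal G$ is compact. Put $m=\lceil n/4\rceil\le n/2$, and let $P_I$ be the empirical distribution of the examples indexed by $I$. For each $I$ of size $m$, choose a maximizer $g_I$ of $(P-P_I)g$ using those examples only. Let $H$ be the average of $(P-P_{I^c})g_I$ over all such $I$.

Each $g_I$ is independent of the examples outside $I$. Hoeffding's lemma and convexity of the exponential give $\mathbb Ee^{tH}\le e^{t^2/(8(n-m))}$. Hence $\mathbb P[H>s]\le e^{-2(n-m)s^2}$ for $s>0$, where $n-m=\lfloor3n/4\rfloor$.

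Now fix the sample. Let $I=(i_1,\dots,i_m)$ and $J=(j_1,\dots,j_m)$ be the first $2m$ entries of a random permutation of $[n]$. Then
$$\frac Un\le\mathbb E_I(P-P_I)g_I=H+\mathbb E_{I,J}(P_J-P_I)g_I\le H+\frac1m\mathbb E_{I,J}\sup_g\sum_{r=1}^m\big(g(X_{j_r})-g(X_{i_r})\big).$$
Exchanging $i_r$ and $j_r$ preserves the joint law, so we may multiply the summands by independent uniform signs. The expected supremum is then at most the sum of two Rademacher averages over subsamples. By Jensen's inequality each is at most $V/2$. Therefore $U/n\le H+V/m\le H+4V/n$. □
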